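# A short convergence proof for a sufficient descent Dai–Yuan type conjugate gradient method for multiobjective optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of global convergence for the multiobjective Dai–Yuan type conjugate gradient method with Wolfe line search proposed in [J. W. Peng, T. Tan and J. C. Yao, J. Nonlinear Convex Anal. 25 (2024), 2975–2990]. We assume that the Jacobian is Lipschitz continuous on an open convex set containing the initial level set, and that the objectives are bounded below along the iterates. The proof combines a one-step decrease estimate, due in essence to Lucambio Pérez and Prudente and proved here in full, with one application of the Cauchy–Schwarz inequality. It needs neither a growth rate for the search directions nor a separate appeal to the Zoutendijk condition. An example shows that the lower bound assumption cannot be omitted.

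*2020 Mathematics Subject Classification.* 90C29, 90C30, 65K05.

*Key words and phrases.* Multiobjective optimization, Dai–Yuan method, Wolfe conditions, global convergence.

## 1. Introduction

This paper concerns the multiobjective optimization problem (in short, MOP)

$$\min_{x\in\mathbb R^n}F(x)=(F_1(x),\dots,F_m(x))^\top \tag{1.1}$$

with continuously differentiable objectives $F_i:\mathbb R^n\to\mathbb R$. A conjugate gradient method (in short, CGM) for (1.1) produces iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=v(x_0),\qquad d_k=v(x_k)+\beta_kd_{k-1}\quad(k\ge1), \tag{1.2}$$

where $v(x)$ is the steepest descent direction of Fliege and Svaiter [2]. Global convergence means that $\liminf_{k\to\infty}\|v(x_k)\|=0$ for every infinite run.

Lucambio Pérez and Prudente [4] carried the classical CGMs over to vector optimization. For the Dai–Yuan (in short, DY) parameter [1], their convergence results required the parameter to be scaled down or otherwise modified. Peng, Tan and Yao [6], building on a scalar method of Jiang and Jian [3], then proposed

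$$\beta_k=\frac{-\mathcal Q(x_k,v(x_k))}{\max\{\mathcal Q(x_k,d_{k-1})-\mathcal Q(x_{k-1},d_{k-1}),\ \mu|\mathcal Q(x_k,d_{k-1})|\}},\qquad \mu>1, \tag{1.3}$$

where $\mathcal Q(x,d)$ is the largest of the derivatives of the objectives at $x$ along $d$. Their main result [6, Theorem 4.4] asserts global convergence under the standard Wolfe conditions.

Two points about that result need attention. First, its statement names only a Lipschitz condition (Condition A2 below), but the boundedness condition announced for the same section (Condition A1) is also used in its proof. We read the theorem with both conditions, since it is false under Condition A2 alone (Section 5). Second, the last step of the printed proof has a gap. Divergence of $\sum_k\mathcal Q^2(x_k,d_k)/\|d_k\|^2$ is inferred from a termwise lower bound $1/\vartheta^2$. However, $|\vartheta|$ grows linearly in $k$, so these lower bounds have a finite sum.

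The closest earlier work is the recent paper [5] of Lucambio Pérez and Prudente. Their general criterion [5, Theorem 4.3], combined with [6, Lemmas 3.2 and 3.3], gives the simplest complete proof of the theorem that we know of. They bound the cross term $\langle v(x_k),d_{k-1}\rangle$ by the decrease of $F$ [5, Lemma 4.2]. Assuming that convergence fails, they derive an inhomogeneous recurrence for $\|d_k\|^2/\mathcal Q^2(x_k,d_k)$ and solve it to obtain at most linear growth. Comparison with the harmonic series then contradicts the Zoutendijk condition $\sum_k\mathcal Q^2(x_k,d_k)/\|d_k\|^2<\infty$ established in [4]. This suggests two questions:

(i) Can the growth estimate and the comparison with the Zoutendijk series be avoided?

(ii) How much of the argument depends on sufficient descent?

We answer both under the Lipschitz condition and a lower bound on the objectives along the iterates. We keep the idea of [5, Lemma 4.2], and prove the one case of it that we need. We then take the inner product of the recursion for $d_k$ with $d_k$ itself. This shows that certain positive weights $t_k$, for which $\sum_k t_k|\mathcal Q(x_k,d_k)|<\infty$, satisfy $\sum_kt_k=\infty$. Hence $\liminf_k|\mathcal Q(x_k,d_k)|=0$, and sufficient descent is needed only to pass from this to $\|v(x_k)\|$ in the last line. Pairing the current gradient with the current direction, and normalizing by the directional derivative, both go back to the scalar proof of Dai and Yuan [1]. As in [5], the level set need not be bounded.

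Section 2 fixes notation, and Section 3 recalls the algorithm and derives its two algebraic properties. The convergence proof occupies Section 4. Section 5 contains the example, and Section 6 concludes.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and matrices carry the induced norm. The symbol $\preceq$ denotes the componentwise order, $e=(1,\dots,1)^\top$, and $JF$ is the Jacobian of $F$. Put

$$f=\sum_{i=1}^mF_i,\qquad \mathcal Q(x,d)=\max_{1\le i\le m}\langle\nabla F_i(x),d\rangle,\qquad v(x)=\arg\min_{d\in\mathbb R^n}\Big\{\mathcal Q(x,d)+\tfrac12\|d\|^2\Big\}.$$

As a maximum of linear functions, $\mathcal Q(x,\cdot)$ is subadditive and positively homogeneous. A point $x$ is *Pareto critical* if $\mathcal Q(x,d)\ge0$ for all $d$, which is equivalent to $v(x)=0$ [2].

Comparing the minimizer $v(x)$ with $d=0$ gives

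$$-\mathcal Q(x,v(x))\ge\tfrac12\|v(x)\|^2. \tag{2.1}$$

The optimality condition for the same convex problem says that $-v(x)$ is a convex combination of $\nabla F_1(x),\dots,\nabla F_m(x)$; see [2]. Consequently,

$$\mathcal Q(x,d)<0\quad\Longrightarrow\quad -\mathcal Q(x,d)\le\langle v(x),d\rangle\le-\langle\nabla f(x),d\rangle. \tag{2.2}$$

Indeed, the three quantities on the right are the minimum, a convex combination and the sum of the positive numbers $-\langle\nabla F_i(x),d\rangle$.

## 3. The modified DY type conjugate gradient method for MOPs

Given $0<\rho<\sigma<1$, the Wolfe conditions of [4] on a step length $\alpha_k>0$ are

$$F(x_k+\alpha_kd_k)\preceq F(x_k)+\rho\alpha_k\mathcal Q(x_k,d_k)e, \tag{3.1}$$

$$\mathcal Q(x_k+\alpha_kd_k,d_k)\ge\sigma\mathcal Q(x_k,d_k). \tag{3.2}$$

**Algorithm 1** (the NMDY method of [6]).

*Step 0.* Fix $0<\rho<\sigma<1$, $\mu>1$ and $x_0\in\mathbb R^n$. Set $k=0$.

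*Step 1.* Compute $v(x_k)$, and stop if it is zero.

*Step 2.* Form $d_k$ from (1.2) and (1.3).

*Step 3.* Take any $\alpha_k>0$ satisfying (3.1) and (3.2). Put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

If the algorithm stops in Step 1, it has found a Pareto critical point. As in [6], the convergence analysis therefore concerns infinite runs. From now on we write

$$q_k=-\mathcal Q(x_k,d_k).$$

The following lemma contains [6, Lemmas 3.2 and 3.3]. Both come from a single inequality.

**Lemma 3.1.** *Whenever Algorithm 1 reaches Step 2, the direction $d_k$ is well defined and*

$$q_k\ge-\Big(1-\frac1\mu\Big)\mathcal Q(x_k,v(x_k))>0. \tag{3.3}$$

*If $k\ge1$, then also*

$$0<\beta_k\le\frac{q_k}{q_{k-1}}. \tag{3.4}$$

*Proof.* For $k=0$, use $d_0=v(x_0)\neq0$ and (2.1). Let $k\ge1$ and assume $q_{k-1}>0$. Put $h=\mathcal Q(x_k,d_{k-1})$. The denominator $D=\max\{h+q_{k-1},\mu|h|\}$ of (1.3) is positive, and $\beta_kD=-\mathcal Q(x_k,v(x_k))>0$. By sublinearity,

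$$q_k\ge-\mathcal Q(x_k,v(x_k))-\beta_kh=\beta_k(D-h).$$

Now $D-h\ge(1-1/\mu)D$ gives (3.3), and $D-h\ge q_{k-1}$ gives (3.4). $\square$

## 4. Convergence analysis

The two conditions of [6] are as follows.

**Condition A1.** The level set $\mathcal L(x_0)=\{x:F(x)\preceq F(x_0)\}$ is bounded, and $F$ is bounded below on it.

**Condition A2.** There are an open convex set $\mathcal B\supseteq\mathcal L(x_0)$ and $L>0$ with $\|JF(x)-JF(y)\|\le L\|x-y\|$ for $x,y\in\mathcal B$.

Since $q_k>0$, we have $d_k\ne0$, and we may define

$$z_k=\frac{q_k}{\|d_k\|},\qquad t_k=\frac{-\langle\nabla f(x_k),d_k\rangle}{\|d_k\|^2}.$$

In this notation, (2.2) gives

$$0<z_k^2\le q_kt_k,\qquad \langle v(x_k),d_k\rangle\le t_k\|d_k\|^2. \tag{4.1}$$

The next lemma adapts the estimate of [5, Lemma 4.2] to the single function $f$ at the single point $x_k$.

**Lemma 4.1.** *Under Condition A2, every step of Algorithm 1 satisfies*

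$$q_kt_k\le L\Big(\frac1{1-\sigma}+\frac1\rho\Big)\big(f(x_k)-f(x_{k+1})\big). \tag{4.2}$$

*Proof.* By (3.1), the iterates lie in $\mathcal L(x_0)$, so the segment $[x_k,x_{k+1}]$ lies in $\mathcal B$. Each $\nabla F_i$ is $L$-Lipschitz there. Write $\Delta=f(x_k)-f(x_{k+1})$. Summing the components of (3.1), and using (3.2), we get

$$m\rho\alpha_kq_k\le\Delta,\qquad (1-\sigma)q_k\le\mathcal Q(x_{k+1},d_k)-\mathcal Q(x_k,d_k)\le L\alpha_k\|d_k\|^2.$$

By the mean value theorem, for some $\xi\in[x_k,x_{k+1}]$,

$$\Delta=-\alpha_k\langle\nabla f(\xi),d_k\rangle\ge\alpha_k\|d_k\|^2(t_k-mL\alpha_k).$$

Therefore

$$q_kt_k\le\frac{q_k}{\alpha_k\|d_k\|^2}\,\Delta+mL\alpha_kq_k\le\frac{L}{1-\sigma}\,\Delta+\frac L\rho\,\Delta.\qquad\square$$

**Theorem 4.2.** *Let Condition A2 hold, and let $\{x_k,d_k\}$ be an infinite sequence generated by Algorithm 1. Assume that each sequence $\{F_i(x_k)\}$ is bounded below, as is the case under Condition A1. Then*

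$$\liminf_{k\to\infty}|\mathcal Q(x_k,d_k)|=0\qquad\text{and}\qquad\liminf_{k\to\infty}\|v(x_k)\|=0.$$

*Proof.* Summing (4.2) gives $\sum_kq_kt_k<\infty$. In particular, $z_k\to0$ by (4.1).

For $k\ge1$, we obtain from (1.2), (4.1), (3.4) and the Cauchy–Schwarz inequality that

$$1=\frac{\langle v(x_k),d_k\rangle+\beta_k\langle d_{k-1},d_k\rangle}{\|d_k\|^2}\le t_k+\frac{q_k\|d_{k-1}\|}{q_{k-1}\|d_k\|}=t_k+\frac{z_k}{z_{k-1}}. \tag{4.3}$$

This forces $\sum_kt_k=\infty$. Otherwise $\sum_{j>N}t_j\le\frac12$ for some $N$, and for all $k>N$ we would have

$$z_k\ge z_N\prod_{j=N+1}^k(1-t_j)\ge z_N\Big(1-\sum_{j=N+1}^kt_j\Big)\ge\frac{z_N}2>0,$$

contrary to $z_k\to0$.

Since $\sum_kt_k=\infty$ and $\sum_kq_kt_k<\infty$, we have $\liminf_kq_k=0$. Finally, (2.1) and (3.3) give $\|v(x_k)\|^2\le\frac{2\mu}{\mu-1}\,q_k$. $\square$

**Remark 4.3.** (i) The saving over the proof of [5, Theorem 4.3] comes from (4.3). Expanding $\|v(x_k)+\beta_kd_{k-1}\|^2$ leaves an additive term $\|v(x_k)\|^2$. That term has to be controlled by sufficient descent, and its accumulation is what calls for a linear growth bound and the harmonic series. The recurrence $z_k\ge(1-t_k)z_{k-1}$ has no additive term, so it suffices to know that $z_k\to0$, which (4.2) already provides.

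(ii) Apart from its last sentence, the proof uses formula (1.3) only through $q_k>0$ and (3.4). Under the same assumptions, then, $\liminf_kq_k=0$ for every infinite run of a method (1.2) with Wolfe steps, $q_k>0$ and $0\le\beta_k\le q_k/q_{k-1}$.

(iii) This applies to the unmodified DY method. In the notation of Lemma 3.1, its denominator is $D=h+q_{k-1}$. Inductively, $D\ge(1-\sigma)q_{k-1}>0$ by (3.2), and $q_k\ge\beta_k(D-h)=\beta_kq_{k-1}>0$. Under the strong Wolfe conditions one also has $h\le\sigma q_{k-1}$, whence $q_k\ge-\mathcal Q(x_k,v(x_k))/(1+\sigma)$ and $\liminf_k\|v(x_k)\|=0$. This recovers, for MOPs, the strong Wolfe result in [5, Theorem 6.1]. With standard Wolfe steps, the conclusion about $v(x_k)$ can fail for the unmodified method [5, Example 7.3].

## 5. An example

We show that Condition A2 alone does not imply global convergence, whatever admissible $\rho$, $\sigma$ and $\mu$ are used. This section plays no part in the proof of Theorem 4.2.

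**Example 5.1.** Let $n=2$, write $x=(u,w)$, and let every objective be $F_i(u,w)=\frac12w^2-u$. Condition A2 holds with $\mathcal B=\mathbb R^2$, and $v(x)=(1,-w)$ has norm at least $1$ everywhere. It therefore suffices to construct an infinite run of Algorithm 1.

Write $x_k=(u_k,w_k)$ and $d_k=(a_k,b_k)$. Start from $x_0=(0,1)$, so that $b_0=-1$. Suppose that $b_k\ne0$. We have $q_k>0$ by Lemma 3.1, and

$$F_i(x_k+\alpha d_k)=F_i(x_k)-\alpha q_k+\tfrac12\alpha^2b_k^2.$$

Hence the Wolfe steps form the nondegenerate interval

$$(1-\sigma)\frac{q_k}{b_k^2}\le\alpha\le2(1-\rho)\frac{q_k}{b_k^2}.$$

As $\alpha$ runs through it, $w=w_k+\alpha b_k$ takes infinitely many values. The second coordinate of the next direction is

$$b_{k+1}=-w+\frac{(1+w^2)b_k}{\max\{b_k(w-w_k),\ \mu|b_kw-a_k|\}}.$$

It can vanish only at a root of $(1+w^2)b_k-w\ell(w)$, where $\ell(w)$ is one of the three affine functions $b_k(w-w_k)$ and $\pm\mu(b_kw-a_k)$. Each of these three polynomials equals $b_k\ne0$ at $w=0$, so it has finitely many roots. Some Wolfe step thus gives $b_{k+1}\neq0$. By induction there is an infinite run, and $\|v(x_k)\|\ge1$ along it.

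## 6. Conclusions

The method of Peng, Tan and Yao converges globally with standard Wolfe steps when Condition A2 holds and the objectives are bounded below along the iterates. In particular, it does so under Conditions A1 and A2. The proof rests on three inequalities: the sublinearity bound in Lemma 3.1, the mean value estimate (4.2), and the Cauchy–Schwarz estimate (4.3). Boundedness of the level set is unnecessary, whereas the lower bound assumption cannot be dropped.

## References

[1] Y. H. Dai and Y. X. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. **10** (1999), 177–182.

[2] J. Fliege and B. F. Svaiter, *Steepest descent methods for multicriteria optimization*, Math. Methods Oper. Res. **51** (2000), 479–494.

[3] X. Z. Jiang and J. B. Jian, *A sufficient descent Dai–Yuan type nonlinear conjugate gradient method for unconstrained optimization problems*, Nonlinear Dyn. **72** (2013), 101–112.

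[4] L. R. Lucambio Pérez and L. F. Prudente, *Nonlinear conjugate gradient methods for vector optimization*, SIAM J. Optim. **28** (2018), 2690–2720.

[5] L. R. Lucambio Pérez and L. F. Prudente, *On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization*, preprint, arXiv:2611.37617, 2026.

[6] J. W. Peng, T. Tan and J. C. Yao, *A sufficient descent Dai-Yuan type conjugate gradient method for multiobjective optimization problems*, J. Nonlinear Convex Anal. **25** (2024), 2975–2990.
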